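# Sharp Connectivity Thresholds for Root-$N$ Causal Inference in an Observational Network

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the mean outcome of one network of $N$ units under a stochastic intervention, in the point-treatment model of van der Laan (2014). Outcomes are bounded and independent given all covariates and treatments, and they share a regression function of a neighborhood summary. His root-$N$ normal limit requires bounded connectivity. We determine how fast the connectivity $K$ may grow when the treatment mechanism is restricted only by positivity.

Suppose the regression lies in a known class with supremum-norm entropy $O(t^{-\alpha})$, $0<\alpha<2$. For the mean conditional on the covariates, a targeted estimator with balancing weights is asymptotically normal at rate $\sqrt N$, with valid Wald intervals, if $K=o(K^*)$, where $K^*=N^{\min\{1/2,(2-\alpha)/(2+\alpha)\}}$. For convex classes the threshold is $N^{\min\{1/2,1-\alpha/2\}}$, divided by $\log N$ when $\alpha=1$. For Hölder classes of order $s>d/2$, with a $d$-dimensional summary whose post-intervention density is bounded above and below, it is $N^{1-d/(2s)}$. Each threshold is sharp: if $K/K^*\to\infty$, there are a class of the given kind and networks for which no estimator is uniformly root-$N$ consistent.

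No estimate of the treatment mechanism is needed. Given a consistent estimate of the density ratio, at any rate, the estimator has the same influence curve as at bounded connectivity. A normal limit for the marginal mean then follows under a further condition on dependence through the covariates.

**Keywords:** networks; causal inference; targeted estimation; balancing weights; metric entropy; minimax lower bound

## 1 Introduction and motivation

Suppose that $N$ individuals are linked by a known network, that each can be affected by the covariates and treatments of its friends, and that the network is observed once. Van der Laan [1] formulated a structural causal model for this situation and constructed a targeted minimum loss-based estimator (TMLE) of the mean outcome under a stochastic intervention. His main results, Theorems 2 and 4 of [1], give a normal limit at rate $\sqrt N$. They assume positivity, a finite entropy integral in the supremum norm, rate conditions on the nuisance estimators, and a bound on the number of connections per unit that does not depend on $N$. He leaves the relaxation of the last assumption to future work.

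We ask how far it can be relaxed without losing the rate or the limit distribution. Let $K$ be the largest number of units whose summaries can be changed by one exogenous error. If the covariates are held fixed and treatments are conditionally independent, $K$ is at most the maximum degree plus one.

The data then have two effective sample sizes. The outcome errors provide $N$ independent terms, but the summaries may behave like only $N/K$ independent draws. Weighting by the true density ratio can therefore leave an imbalance of order $\sqrt{K/N}$ between the observed and post-intervention summaries. This imbalance is observable, and knowledge of the outcome regression determines how much of it can be removed.

For the mean conditional on the covariates, we obtain the following thresholds. All rows assume positivity and conditionally independent bounded outcomes.

| Known class containing the regression | Threshold $K^*$ |
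|---|---|
| Entropy $O(t^{-\alpha})$, $0<\alpha<2$ | $N^{\min\{1/2,\,(2-\alpha)/(2+\alpha)\}}$ |
| The same, and convex | $N^{1/2}$ if $\alpha<1$; $N^{1/2}/\log N$ if $\alpha=1$; $N^{1-\alpha/2}$ if $\alpha>1$ |
| Hölder of order $s>d/2$, post-intervention density bounded above and below | $N^{1-d/(2s)}$ |

When $K=o(K^*)$, a modified TMLE is asymptotically normal at rate $\sqrt N$ on every network. When $K/K^*\to\infty$, there are a class in that row and networks on which no estimator attains this rate uniformly. Thus convexity changes the answer when $\alpha>2/3$, and in the last row enough smoothness permits degrees $N^{1-\epsilon}$ for any $\epsilon>0$.

The theorems of [1] also cover an unrestricted outcome regression, provided the treatment mechanism is estimated well. We show that this part has no uniform root-$N$ extension to any $K\to\infty$, even in a randomized trial. Our positive results therefore concern the case in which the regression belongs to the entropy class.

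### 1.1 Relation to earlier work

The bounded-connectivity theory was developed further by Sofrygin and van der Laan [2]. The closest extension is that of Ogburn et al. [3], which is also the basis of Balkus et al. [4]. They state a normal limit when the maximum degree $K_{\max}$ satisfies $K_{\max}^2=o(N)$, at a rate between $\sqrt N/K_{\max}$ and $\sqrt N$. They allow dependent outcome errors, which we do not.

Emmenegger et al. [5] obtain the rate $\sqrt N$ for a direct effect when the dependency graph has degree $o(N^{1/4})$. They allow arbitrary learners but require a product-rate condition. Dense networks have been treated for direct and indirect effects in randomized experiments [6–8]. To our knowledge, matching upper and lower thresholds for the connectivity have not been given in the model of [1].

Our weights are a constrained and localized version of the augmented minimax linear weights of Hirshberg and Wager [9]; see also Kallus [10]. Conditioning on the design to obtain normality is as in Armstrong and Kolesár [11], and balancing under clustered interference is studied in [12]. What we add is a sharp analysis of the attainable balance under network dependence.

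Several tools come from elsewhere. The passage from an $L^1$ sampling inequality to positive quadrature weights goes back to Mhaskar et al. [13]. Our adaptive partition into cubes follows an idea of Krieg and Sonnleitner [14], and positive quadrature at independent random nodes is studied in [15]. Exponential bounds from generalized Hölder inequalities appear in [16, 17]; see also [18]. The lower bounds combine priors in the spirit of Robins and Ritov [19] with Wyner's soft-covering argument [20].

### 1.2 Organization of the article

**Section 2:** We define the model, the target parameters and the connectivity.

**Section 3:** We construct the estimator.

**Section 4:** We state its asymptotic normality for the conditional mean and discuss inference.

**Section 5:** We treat the marginal mean.

**Section 6:** We state the lower bounds and derive the thresholds.

**Section 7:** We summarize and list what remains open. The theorems are proved in the Appendix.

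## 2 Formulation of the estimation problem

**Data and model:** We observe $(W_i,A_i,Y_i)$, $i=1,\dots,N$, consisting of covariates, treatment and outcome. The network is fixed. Each unit has a known summary $C_i=c_i(A,W)$ with values in a measurable space $\mathcal C$. Given $(W,A)$, the outcomes are independent, take values in $[0,1]$, and satisfy

$$E(Y_i\mid W,A)=\bar Q_0(C_i),\qquad \operatorname{Var}(Y_i\mid W,A)=v(C_i)\ge v_0>0 .$$

The data distribution may change with $N$, but $v_0$ does not. We write $e_i=Y_i-\bar Q_0(C_i)$. The symbol $P_N$ denotes the average over units, with functions evaluated at $C_i$, and $\|f\|_N^2=P_Nf^2$.

**Target parameters:** Let $A^*$ be drawn from a known stochastic intervention $g^*(\cdot\mid W)$, and let $C_i^*=c_i(A^*,W)$. Define three probability measures on $\mathcal C$ by

$$Hf=\frac1N\sum_iEf(C_i),\qquad H_W^*f=\frac1N\sum_iE\{f(C_i^*)\mid W\},\qquad H^*f=EH_W^*f .$$

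The measure $H_W^*$ can be computed from the data. The conditional and marginal targets are

$$\psi^W=H_W^*\bar Q_0,\qquad \psi_0=H^*\bar Q_0 .$$

These are the parameters of Theorems 4 and 2 of [1], where their causal interpretation is established. The clever covariate of [1] is the density ratio $h=dH^*/dH$.

**Connectivity:** We say that $(Z_1,\dots,Z_N)$ has *connectivity at most* $K\in[1,N]$ if, for all nonnegative measurable $\varphi_i$,

$$E\prod_i\varphi_i(Z_i)\le\prod_i\{E\varphi_i(Z_i)^K\}^{1/K}.\tag{1}$$

Each of the following conditions is sufficient.

- Each $Z_i$ is a function of a subset of a finite family of independent errors, and each error belongs to at most $K$ of these subsets. Then (1) is Finner's inequality [16]. The subsets may be arbitrarily large.
- The $Z_i$ have a dependency graph of maximum degree at most $K-1$, meaning that disjoint sets of variables with no edge between them are independent. Then (1) follows by coloring the graph with at most $K$ colors and applying Hölder's inequality across colors, as in [17].

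In the structural model of [1], $C_i$ depends on the treatments of a set $F_i$ consisting of $i$ and its friends. If $W$ is held fixed, the first condition gives $K=\max_j|\{i:j\in F_i\}|$. If the $W_i$ are random and independent, a covariate can also act through a friend's treatment, and the square of this number suffices. Under the bounds of [1], with symmetric ties, $K$ is bounded.

## 3 A TMLE with balancing weights

Let $\mathcal F$ be a known class of measurable functions from $\mathcal C$ to $[0,1]$. We take it to be closed in the supremum norm and independent of $N$. Let $\mathcal N(t,\mathcal F)$ be its covering number in that norm. For $t,r\in(0,1]$ and $n\ge1$ define

$$\nu(t)=\log\frac{3\mathcal N(t,\mathcal F)}{t},\qquad
\rho(n)=\int_0^1\min\Big\{1,\frac{\nu(t)}n\Big\}dt,\qquad
J(r)=\int_0^1\min\Big\{1,\frac rt\Big\}\sqrt{\nu(t)}\,dt .$$

**Initial estimators:** Choose an estimator $\bar Q_N\in\mathcal F$ and a deterministic radius $r_N\in(0,1]$, and put

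$$p_N=P(\|\bar Q_N-\bar Q_0\|_N>r_N).$$

The choice $r_N=1$ always gives $p_N=0$. Choose also initial weights $h_N$ that depend only on $(W,A)$ and are nonnegative and uniformly bounded. They may estimate $h$, or they may all equal one.

**Balancing:** For $\gamma\in\mathbb R^N$ define the imbalance

$$I(\gamma)=\sup\big\{|P_N(\gamma f)-H_W^*f|:\ f\in\mathcal F-\mathcal F,\ \|f\|_N\le r_N\big\}.$$

For $N\ge3$ and a tuning constant $\lambda_N$, let $\hat\gamma$ minimize

$$M(\gamma)=\|\gamma-h_N\|_N^2+\lambda_N^2I(\gamma)^2
\quad\text{subject to}\quad 0\le\gamma_i\le\log N,\quad P_N\gamma=1.\tag{2}$$

The criterion is strictly convex, so the minimizer is unique. It does not depend on the outcomes.

**Targeting:** Fit the submodel $\bar Q_N+\epsilon$ by least squares with weights $\hat\gamma$, and substitute the result in the target parameter. This gives

$$\psi_N^*=H_W^*\bar Q_N+P_N\{\hat\gamma(Y-\bar Q_N)\}.\tag{3}$$

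**A default initial estimator:** Suppose $\bar Q_0\in\mathcal F$, and let $\bar Q_N$ be the least squares estimator over $\mathcal F$. Given $(W,A)$ this is a fixed-design regression with independent bounded errors. By Theorem 9.1 of van de Geer [21], there is a constant $C$ such that

$$\sqrt N r^2\ge C\int_0^r\sqrt{\nu(t)}\,dt\quad\Longrightarrow\quad
P(\|\bar Q_N-\bar Q_0\|_N>r)\le Ce^{-Nr^2/C}.\tag{4}$$

Hence $p_N=o(N^{-1/2})$ for $r_N=N^{-1/4}$ whenever the entropy integral is finite. If $\nu(t)=O(t^{-\alpha})$ with $0<\alpha<2$, the same holds for a large multiple of $N^{-1/(2+\alpha)}$. Neither statement involves the connectivity.

## 4 Asymptotic normality for the mean conditional on $W$

**Theorem 1** *Consider the model of Section 2 and the estimator (3). Assume the following.*

**Entropy condition:** *$\bar Q_0\in\mathcal F$ and $\int_0^1\sqrt{\nu(t)}\,dt<\infty$.*

**Positivity condition:** *$h=dH^*/dH$ exists, and $h$ and $h_N$ are bounded by a constant $B$.*

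**Connectivity condition:** *$(C_i)$ has connectivity at most $K=K_N$. Unless $W$ is held fixed, so has $(C_i^*)$.*

*Put $n=N/K$, and define $\delta_N$ by any one of the following cases that applies.*

*(i) For arbitrary $\mathcal F$, $\delta_N=J(r_N)/\sqrt n+\rho(n)$.*

*(ii) For convex $\mathcal F$, $\delta_N=\rho(n)$.*

*(iii) Let $\mathcal C$ be a finite disjoint union of copies of $[0,1]^d$. Let $\mathcal F$ consist of the $[0,1]$-valued functions whose Hölder norm of order $s>d/2$ on each copy is at most a fixed number $L_0\ge1$. Suppose that on each copy $H^*$ either vanishes or has a Lebesgue density in $[\kappa,1/\kappa]$, for a fixed $\kappa>0$. Then $\delta_N=n^{-s/d}$.*

**(a) Error bound:** *If $\lambda_N=\sqrt N$ and $\log N\ge4B$, then*

$$E|\psi_N^*-\psi^W|\le C(N^{-1/2}+\delta_N)+2p_N .$$

*The constant depends only on $B$, and in case (iii) also on $\mathcal F$ and $\kappa$.*

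**(b) First-order approximation and weak convergence:** *Suppose $\sqrt N\delta_N\to0$ and $p_N\to0$. Choose $\lambda_N$ with $\lambda_N/\sqrt N\to\infty$ and $\lambda_N\delta_N\to0$. Then $s_N^2=P_N(\hat\gamma^2v)$ satisfies $v_0\le s_N^2=O_P(1)$, and*

$$\psi_N^*-\psi^W=P_N(\hat\gamma e)+o_P(N^{-1/2}),\qquad
\frac{\sqrt N(\psi_N^*-\psi^W)}{s_N}\Rightarrow N(0,1).$$

*If also $(\log N)\|\bar Q_N-\bar Q_0\|_N=o_P(1)$, then $\hat\sigma_N^2=P_N\{\hat\gamma^2(Y-\bar Q_N)^2\}$ satisfies $\hat\sigma_N/s_N\to1$ in probability.*

**(c) Influence curve and robustness:** *In the setting of (b), suppose $\|h_N-h\|_N=o_P(1)$. Then*

$$\psi_N^*-\psi^W=\frac1N\sum_ih(C_i)\{Y_i-\bar Q_0(C_i)\}+o_P(N^{-1/2}),$$

*and $s_N^2=\sigma_Y^2+o_P(1)$, where $\sigma_Y^2=H(h^2v)$. If the assumptions $\bar Q_0\in\mathcal F$ and $p_N\to0$ are dropped, we still have $\psi_N^*-\psi^W=o_P(1)$.*

The expansion in (c) is that of [1] for a consistent outcome regression, and its leading term is the efficient influence curve derived there.

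To compare the assumptions, note that $J(r)\to0$ as $r\to0$ and $\sqrt n\rho(n)\to0$ as $n\to\infty$. Both limits follow by dominated convergence with dominating function $\sqrt\nu$. Thus, for bounded $K$ and any $r_N\to0$, the entropy condition alone gives $\sqrt N\delta_N\to0$. We need no product-rate condition and no entropy condition for the treatment mechanism. In exchange, the class $\mathcal F$ is used in computing the estimator, whereas in [1] it enters only the analysis.

### 4.1 Statistical inference

With the least squares initial estimator, under the conditions of (b), the interval $\psi_N^*\pm1.96\,\hat\sigma_N/\sqrt N$ has asymptotic coverage $0.95$. Its variance estimator contains no covariances between units. One admissible tuning constant is $\lambda_N=(\sqrt N/\delta_N)^{1/2}$.

The interval is valid with $h_N\equiv1$. In that case inequality (7) of the Appendix gives $P_N\hat\gamma^2\le Hh^2+o_P(1)$. If $v$ is constant, the variance is therefore asymptotically no larger than with the true clever covariate.

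The theorem may also be applied conditionally on $W$ and on the treatments of any chosen set of hubs. With conditionally independent treatments, $K$ then counts only the influence of the remaining units. Positivity must hold under this conditional law.

## 5 Asymptotic normality for the marginal mean

Write $\psi^W=N^{-1}\sum_im_i$, where $m_i=E\{\bar Q_0(C_i^*)\mid W\}$. Put $\sigma_W^2=N\operatorname{Var}(\psi^W)$ and $\sigma_N^2=\sigma_Y^2+\sigma_W^2$. These variances depend on $N$, and $\sigma_W^2$ may diverge.

**Theorem 2** *Assume the conditions of Theorem 1(b), and that $\|h_N-h\|_N=o_P(1)$.*

**First-order approximation:**

$$\psi_N^*-\psi_0=\frac1N\sum_i\big[h(C_i)\{Y_i-\bar Q_0(C_i)\}+m_i-Em_i\big]+o_P(N^{-1/2}).$$

**Weak convergence:** *If, in addition, $(m_i)$ has a dependency graph of maximum degree $O(N^{1/2-\epsilon}\sigma_N)$ for some $\epsilon>0$, then $\sqrt N(\psi_N^*-\psi_0)/\sigma_N\Rightarrow N(0,1)$.*

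The additional condition concerns only the fluctuation of $\psi^W$ around $\psi_0$. It holds automatically if that graph has degree $O(K)$ and $K$ is below one of the thresholds with exponent less than $1/2$.

## 6 Lower bounds and the thresholds

We use a simple network within the structural model of [1]. Divide the units into $n=n_N\le N$ groups whose sizes differ by at most one, and give each group a leader who is a friend of all its members.

Leader $j$ has a covariate $W_j$ with a known law. The covariates are independent, and given them the leaders' treatments $A_j$ are independent Bernoulli variables with probabilities $g(W_j)\in[1/4,3/4]$. The other units have a constant covariate and are never treated. Every unit $i$ in group $j$ has summary $C_i=(A_j,W_j)$ and a Bernoulli outcome with mean $\bar Q_0(C_i)\in[1/4,3/4]$. The intervention treats all leaders.

Positivity holds with $B=4$, and both sufficient conditions for (1) hold with $K=\lceil N/n\rceil$. Define

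$$\rho_\alpha(n)=\begin{cases}n^{-1},&0<\alpha<1,\\ n^{-1}(1+\log n),&\alpha=1,\\ n^{-1/\alpha},&1<\alpha<2.\end{cases}$$

**Theorem 3** *Let $\psi$ be either $\psi^W$ or $\psi_0$, and let $0<\alpha<2$. In each case below there are covariate laws and a constant $c>0$ such that, for all large $N$,*

$$\inf_T\ \sup_{\bar Q_0,\,g}\ P(|T-\psi|\ge c\,\varepsilon_N)\ge c,$$

*where the infimum is over all estimators.*

**Unrestricted regression:** *$\varepsilon_N=n^{-1/2}$, even if $g\equiv1/2$ is known.*

**General class:** *If $N/n\le N^{2/(2+\alpha)}$, there is a class $\mathcal F$ with $\nu(t)=O(t^{-\alpha})$ such that the bound holds over $\bar Q_0\in\mathcal F$ with $\varepsilon_N=\sqrt{N/n}\,N^{-2/(2+\alpha)}$.*

**Convex class:** *There is a convex class $\mathcal F$ with $\nu(t)=O(t^{-\alpha})$ such that the bound holds over $\bar Q_0\in\mathcal F$ with $\varepsilon_N=\rho_\alpha(n)$. It holds with $\varepsilon_N=1/n$ even if $g\equiv1/2$ is known.*

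**Hölder class:** *If $n$ is a $d$th power, the bound holds with $\varepsilon_N=n^{-s/d}$ in the setting of Theorem 1(iii), with $\mathcal C=\{0,1\}\times[0,1]^d$ and $\kappa=1/2$.*

**Corollary 1** *Consider a row of the table in Section 1, under the entropy, positivity and connectivity conditions of Theorem 1. Use least squares as the initial estimator, with $r_N$ a large multiple of $N^{-1/(2+\alpha)}$, where $\alpha=d/s$ in the last row.*

- *If $K=o(K^*)$, then Theorem 1(b) applies, including the variance estimator.*
- *If $K=O(K^*)$, then $\lambda_N=\sqrt N$ gives $E|\psi_N^*-\psi^W|=O(N^{-1/2})$ uniformly.*
- *If $K/K^*\to\infty$, there are a class in that row and networks of connectivity at most $K$ for which no estimator of $\psi^W$ or $\psi_0$ has error $O_P(N^{-1/2})$ uniformly in $(\bar Q_0,g)$.*

**Proof.** If $\nu(t)=O(t^{-\alpha})$, integration gives $\rho(n)=O(\rho_\alpha(n))$ and $J(r)=O(r^{1-\alpha/2})$. Hence

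$$J(r_N)/\sqrt n=O\big(\sqrt K\,N^{-2/(2+\alpha)}\big).$$

In each row, $\sqrt N\delta_N$ is therefore $o(1)$ when $K=o(K^*)$ and $O(1)$ when $K=O(K^*)$. Together with (4), this proves the first two claims.

For the third we may take $K$ to be an integer. For the second row, and for the first row with $\alpha\le2/3$, use the convex class of Theorem 3 with $n=\lceil N/K\rceil$. For the first row with $\alpha>2/3$, use the general class with $n=\lceil\max\{N/K,N^{\alpha/(2+\alpha)}\}\rceil$. For the last row, round $N/K$ up to a $d$th power. In every case $\sqrt N\varepsilon_N\to\infty$. □

## 7 Summary and concluding remarks

When the outcome regression lies in a known class of polynomial entropy with exponent below two, the root-$N$ limit theory of [1] extends to polynomially growing connectivity once the clever covariate is replaced by balancing weights. The thresholds are exact in the worst case over networks, classes of the stated kind, and treatment mechanisms satisfying positivity.

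Where $K^*=N^{1/2}$, the threshold is sharp in randomized trials as well. Our other lower bounds for restricted classes use an unknown and irregular treatment mechanism, and we have not determined the thresholds when it is known or smooth.

Positivity is a real restriction at large degree. For example, it excludes treating everybody when the summary contains the treated fraction of many independently randomized friends. We have not provided an estimator of $\sigma_W^2$, and evaluating $I(\gamma)$ may be computationally hard for a general class. Dependent outcome errors and longitudinal interventions are not covered.

# Appendix

## Introduction to the Appendix

We first derive Theorems 1 and 2 from a lemma on the existence of well-balanced weights. That lemma is proved in three steps: a bound for finite classes (A1), uniform bounds (A2), and a duality argument (A3). The proof of Theorem 3 comes last.

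Until then, $n=N/K$. The constants $C$ and $c$ may depend on $B$, and in case (iii) on $\mathcal F$ and $\kappa$. Note that $B\ge1$. We write

$$Lf=P_N(hf)-H_W^*f,\qquad
\mathcal D=\{(f-f'+b)/2:\ f,f'\in\mathcal F,\ |b|\le1\}.$$

Thus $Lf$ is the imbalance left by the true clever covariate. The class $\mathcal D$ is symmetric and bounded by one, and it is convex when $\mathcal F$ is.

## General template of the proofs of Theorems 1 and 2

**Lemma 1** *In each case of Theorem 1 and for each $\eta\in(0,1]$, there is a random variable $\Delta_\eta$ with $E\Delta_\eta\le C_\eta\delta_N$ for which the following holds. Almost surely, some $\gamma^\circ\in[0,4B]^N$ satisfies*

$$P_N\gamma^\circ=1,\qquad I(\gamma^\circ)\le\Delta_\eta,\qquad
\max_i|\gamma_i^\circ-h(C_i)|\le C(\eta+|L1|).$$

*Moreover, $E|L1|\le C/\sqrt n$.*

**Proof of Theorem 1.** The weights $\gamma^\circ$ are feasible in (2) once $\log N\ge4B$. From (3),

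$$\psi_N^*-\psi^W=P_N(\hat\gamma e)+\big[P_N\{\hat\gamma(\bar Q_0-\bar Q_N)\}-H_W^*(\bar Q_0-\bar Q_N)\big].\tag{5}$$

The bracket is at most $2$ in absolute value. Outside an event of probability $p_N$ it is at most $I(\hat\gamma)$. Since $\hat\gamma$ is a function of $(W,A)$,

$$E\big[\{P_N(\hat\gamma e)\}^2\mid W,A\big]\le\|\hat\gamma\|_N^2/N.\tag{6}$$

*(a)* Lemma 1 with $\eta=1$ gives $M(\hat\gamma)^{1/2}\le4B+\sqrt N\Delta_1$. This bounds both $\sqrt NI(\hat\gamma)$ and $\|\hat\gamma\|_N-B$. Take expectations in (5) and use (6).

*(b)* Since $\delta_N\to0$ and $\rho(n)\ge1/n$, we have $n\to\infty$ in all three cases. For each fixed $\eta$,

$$M(\hat\gamma)\le\{\|h_N-h\|_N+C(\eta+|L1|)\}^2+\lambda_N^2\Delta_\eta^2 .$$

Here $L1$ and $\lambda_N\Delta_\eta$ tend to zero in probability, and $\|h_N-h\|_N\le B$. As $\eta$ is arbitrary,

$$\|\hat\gamma-h_N\|_N^2+\lambda_N^2I(\hat\gamma)^2\le\|h_N-h\|_N^2+o_P(1).\tag{7}$$

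Thus $\|\hat\gamma\|_N=O_P(1)$ and $I(\hat\gamma)=O_P(1/\lambda_N)=o_P(N^{-1/2})$. The expansion follows from (5).

Because $P_N\hat\gamma=1$, we have $s_N^2\ge v_0$. Given $(W,A)$, the variables $\hat\gamma_ie_i$ are independent, centered and bounded by $\log N$. By the Berry–Esseen theorem, the conditional law of $\sqrt NP_N(\hat\gamma e)/s_N$ is within $C\log N/\sqrt{Nv_0}$ of $N(0,1)$ in Kolmogorov distance. This proves the weak convergence.

For the variance estimator,

$$\big|\hat\sigma_N-\|\hat\gamma e\|_N\big|\le(\log N)\|\bar Q_N-\bar Q_0\|_N .$$

Also, $\|\hat\gamma e\|_N^2$ has conditional mean $s_N^2$ and conditional variance at most $(\log N)^4/N$. Hence $\hat\sigma_N/s_N\to1$ in probability.

*(c)* Now (7) gives $\|\hat\gamma-h\|_N=o_P(1)$. The conditional second moment of $\sqrt NP_N\{(\hat\gamma-h)e\}$ is at most $\|\hat\gamma-h\|_N^2$, which proves the expansion. Inequality (8) below gives $(P_N-H)(h^2v)=o_P(1)$, so $s_N^2=\sigma_Y^2+o_P(1)$.

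Inequality (7) does not involve the outcomes, so it remains true when $\bar Q_0\notin\mathcal F$. For a fixed $f_1\in\mathcal F$, the bracket in (5) is bounded by

$$\|\hat\gamma-h\|_N+|L(\bar Q_0-f_1)|+2\sup_{f\in\mathcal D}|Lf| .$$

This is $o_P(1)$ by Lemma 2 and Lemma 3(b) with $r=1$. The first term of (5) is $o_P(1)$ by (6). □

**Proof of Theorem 2.** The expansion follows from Theorem 1(c). Put $S_N=\sqrt N(\psi^W-\psi_0)$, which is a function of $W$. Note that $\sigma_N^2\ge v_0Hh^2\ge v_0$. The conditional normal approximation above gives, for each real $x$,

$$E e^{\mathrm ix\sqrt N(\psi_N^*-\psi_0)/\sigma_N}=e^{-x^2\sigma_Y^2/(2\sigma_N^2)}\,Ee^{\mathrm ixS_N/\sigma_N}+o(1).$$

It suffices to consider subsequences along which $\sigma_W^2/\sigma_N^2$ converges to some $a$. If $a=0$, then $S_N/\sigma_N=o_P(1)$.

If $a>0$, we use Theorem 2 of Janson [22]. It states that a standardized sum of $N$ uniformly bounded variables is asymptotically normal if $(N/D)^{1/q}D/\tau\to0$ for some integer $q$. Here $\tau$ is the standard deviation of the sum and $D\ge1$ bounds the degree of a dependency graph. In our case $\tau=\sqrt N\sigma_W$, and any $q>1/\epsilon$ works.

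In both cases $S_N/\sigma_N\Rightarrow N(0,a)$, and the characteristic function tends to $e^{-x^2/2}$. □

## (A1): A bound for finite classes

**Lemma 2** *Let $\mathcal G$ be a finite set of functions bounded by one. There is a random variable $X\ge0$ such that, for all $f\in\mathcal G$,*

$$|Lf|\le\sqrt{XP_N(hf^2)}+X,\qquad |P_N(hf^2)-H^*f^2|\le\tfrac12H^*f^2+X .$$

*It satisfies $P(X>32Bx/n)\le6|\mathcal G|e^{-x}$ for $x>0$. In particular, $EX\le C(1+\log|\mathcal G|)/n$.*

**Proof.** Let $|f|\le1$ and $|\theta|\le1$. By (1),

$$Ee^{n\theta P_Nf}\le\prod_i\{Ee^{\theta f(C_i)}\}^{1/K}\le\exp\{nH(e^{\theta f}-1)\}\le\exp\{n\theta Hf+n\theta^2Hf^2\}.$$

Markov's inequality with $|\theta|=\min\{1,\sqrt{x/(nHf^2)}\}$ yields

$$P\big\{|(P_N-H)f|>2\sqrt{xHf^2/n}+2x/n\big\}\le2e^{-x}.\tag{8}$$

The same bound holds with $(H_W^*,H^*)$ in place of $(P_N,H)$. If $W$ is fixed this is trivial. Otherwise, apply the exponential bound to $(C_i^*)$ and use Jensen's inequality conditionally on $W$.

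For $f\in\mathcal G$ put $V=H^*f^2$. Let $X_0\ge0$ be the smallest number such that, for all $f\in\mathcal G$, each of

$$|P_N(hf)-H^*f|,\qquad |P_N(hf^2)-V|,\qquad |H_W^*f-H^*f|$$

is at most $\sqrt{BVX_0}+BX_0$. Applying (8) to $hf/B$ and $hf^2/B$, and its analogue to $f$, gives $P(X_0>4x/n)\le6|\mathcal G|e^{-x}$.

The second of the three quantities is at most $V/2+3BX_0/2$, so $V\le2P_N(hf^2)+3BX_0$. The first and third then give

$$|Lf|\le\sqrt{8BX_0P_N(hf^2)}+(2+2\sqrt3)BX_0 .$$

Take $X=8BX_0$. □

## (A2): Uniform bounds on the imbalance

**Lemma 3** *(a) There is a random variable $R$ with $ER\le C\rho(n)$ such that, for all $f\in\mathcal D$ and $\eta\in(0,1]$,*

$$|Lf|\le\eta P_N(h|f|)+CR/\eta .$$

*(b) For $r\in(0,1]$,*

$$E\sup\{|Lf|:f\in\mathcal D,\ \|f\|_N\le r\}\le C\{J(r)/\sqrt n+\rho(n)\}.$$

**Proof.** Let $t_k=2^{-k}$. For $k\ge1$, the class $\mathcal D$ has a $t_k$-net of log-cardinality at most $2\nu(t_{k+1})$. Given $f\in\mathcal D$, take a net element $\tilde f_k$ within $t_k$ of $f$ and shrink it toward zero:

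$$f_k=\operatorname{sign}(\tilde f_k)(|\tilde f_k|-t_k)_+,\qquad f_0=0 .$$

At every point, $f_k$ lies between $0$ and $f$, and $|f-f_k|\le2t_k$. The links $\ell_k=f_k-f_{k-1}$ therefore satisfy the pointwise bound

$$|\ell_k|\le\min\{|f|,4t_k\}.\tag{9}$$

As $f$ varies, $\ell_k$ ranges over at most $\exp\{4\nu(t_{k+1})\}$ functions. Lemma 2, applied to the functions $\ell_k/(4t_k)$, provides variables $X_k$ with $EX_k\le C\nu(t_{k+1})/n$.

Let $k_0$ be the smallest $k\ge0$ with $\nu(t_{k+2})>n$, and put

$$R=t_{k_0}+\sum_{k=1}^{k_0}t_kX_k .$$

The function $\nu$ is nonincreasing, and $\nu(t_{k+1})\le n$ for $1\le k\le k_0$. For these $k$,

$$\frac{t_k\nu(t_{k+1})}n\le4\int_{t_{k+2}}^{t_{k+1}}\min\{1,\nu/n\},\qquad\text{while}\qquad
t_{k_0}=4\int_0^{t_{k_0+2}}\min\{1,\nu/n\}.$$

Hence $ER\le C\rho(n)$. Since $|L(f-f_{k_0})|\le2(B+1)t_{k_0}$, summing over the links gives

$$|Lf|\le\sum_{k=1}^{k_0}\sqrt{X_kP_N(h\ell_k^2)}+CR .\tag{10}$$

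For (a), the $k$th summand is at most $\eta P_N(h\ell_k^2)/(16t_k)+4t_kX_k/\eta$. By (9), at every point,

$$\sum_k\frac{\ell_k^2}{t_k}\le\sum_{k:\,4t_k\le|f|}16t_k+\sum_{k:\,4t_k>|f|}\frac{f^2}{t_k}\le16|f| .$$

Substituting in (10) proves (a).

For (b), (9) gives $P_N(h\ell_k^2)\le B\min\{r,4t_k\}^2$. The expected supremum is therefore at most

$$\frac C{\sqrt n}\sum_{k\ge1}\min\{r,4t_k\}\sqrt{\nu(t_{k+1})}+C\rho(n).$$

The $k$th term of the sum is at most $16$ times the part of the integral $J(r)$ over $[t_{k+2},t_{k+1}]$. □

**Lemma 4** *In case (iii), for each $\eta\in(0,1]$ there is a random variable $R_\eta$ with $ER_\eta\le C_\eta n^{-s/d}$ such that, for all $f\in\mathcal D$,*

$$|Lf|\le\eta P_N(h|f|)+R_\eta .$$

**Proof.** Constants in this proof may depend on $\eta$. A copy of $[0,1]^d$ on which $H^*$ vanishes contributes nothing, almost surely. It suffices to treat one of the other copies.

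*Good cubes.* Let $\Lambda$ be a dyadic cube of volume $|\Lambda|$, and put $\mu=H^*(\Lambda)\in[\kappa|\Lambda|,|\Lambda|/\kappa]$. Let $\mathcal P_\Lambda$ be the space of polynomials of degree less than $s$ on $\Lambda$, extended by zero. By rescaling and equivalence of norms in finite dimension,

$$H^*p^2\ge\kappa_1\mu\|p\|_\infty^2\qquad(p\in\mathcal P_\Lambda),$$

where $\kappa_1>0$ depends only on $\kappa,s,d$.

Choose $\theta\in(0,1/2]$ with $7\theta\le\eta(\kappa_1/2-3\theta)$. Take a $\theta$-net within the supremum-norm unit sphere of $\mathcal P_\Lambda$ that contains $1_\Lambda$. Its size can be bounded independently of $\Lambda$. Let $X_\Lambda$ be the variable of Lemma 2 for this net, and call $\Lambda$ *good* if $X_\Lambda\le\theta^2\mu$. Then

$$P(\Lambda\text{ is not good})\le Ce^{-cn|\Lambda|}.\tag{11}$$

On a good cube, Lemma 2 gives $\mu/4\le P_N(h1_\Lambda)\le2\mu$. It also gives $|Lp'|\le2\theta\mu$ for every $p'$ in the net, and in particular $H_W^*(\Lambda)\le3\mu$. For $p$ on the unit sphere, with a net element $p'$ within $\theta$ of it, we obtain

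$$|Lp|\le7\theta\mu,\qquad
P_N(h|p|)\ge P_N(hp'^2)-2\theta\mu\ge(\kappa_1/2-3\theta)\mu .$$

By homogeneity, $|Lp|\le\eta P_N(h|p|)$ for all $p\in\mathcal P_\Lambda$. Each $f\in\mathcal D$ is within $C|\Lambda|^{s/d}$ of a Taylor polynomial on $\Lambda$. Consequently, on a good cube,

$$|L(f1_\Lambda)|\le\eta P_N(h|f|1_\Lambda)+C|\Lambda|^{1+s/d}.\tag{12}$$

*An adaptive partition.* If $[0,1]^d$ is not good, use the trivial bound $B+1$. By (11), this contributes at most $Ce^{-cn}$ to $ER_\eta$.

Otherwise, start from $[0,1]^d$ and split a cube whenever all its $2^d$ children are good. The procedure stops, because each good cube contains an observation. It produces a partition into good cubes, each of which has a child that is not good. Sum (12) over this partition. By (11), the expected sum of the remainders is at most

$$C\sum_{k\ge0}2^{-ks}\exp(-cn2^{-kd})\le Cn^{-s/d}.\qquad\square$$

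## (A3): Existence of well-balanced weights

**Proof of Lemma 1.** The bound on $E|L1|$ follows from Lemma 2 with $\mathcal G=\{1\}$. Define

$$\Gamma_\eta=\{\gamma:\ |\gamma_i-h(C_i)|\le\eta h(C_i)\text{ for all }i\}.$$

We first find $\gamma'\in\Gamma_\eta$ for which

$$I(\gamma')+r_N|P_N\gamma'-1|\tag{13}$$

is bounded by a random variable with mean at most $C_\eta\delta_N$.

In case (i), take $\gamma_i'=h(C_i)$. The claim follows from Lemma 3(b), the inclusion $\mathcal F-\mathcal F\subset2\mathcal D$, the identity $P_N\gamma'-1=L1$, and $r_N\le J(r_N)$.

In cases (ii) and (iii), Lemmas 3(a) and 4 give $|Lf|\le\eta P_N(h|f|)+R'$ on $\mathcal D$, with $ER'\le C_\eta\delta_N$. The set $\Gamma_\eta$ is compact and convex, and $\mathcal D$ is convex. The function $H_W^*f-P_N(\gamma f)$ is continuous and affine in each argument. The minimax theorem [23] therefore gives

$$\min_{\gamma\in\Gamma_\eta}\sup_{f\in\mathcal D}\{H_W^*f-P_N(\gamma f)\}
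=\sup_{f\in\mathcal D}\{-Lf-\eta P_N(h|f|)\}\le R'.$$

Let $\gamma'$ attain the minimum. The class $2\mathcal D$ is symmetric and contains both $\mathcal F-\mathcal F$ and the constant $1$. Hence (13) is at most $4R'$.

It remains to normalize. Put $a=P_N\gamma'$. Set $\gamma^\circ=\gamma'/a$ if $a\ge1/2$, and $\gamma^\circ\equiv1$ otherwise. Since $0\le\gamma_i'\le2B$, in either case

$$\gamma^\circ\in[0,4B]^N,\qquad P_N\gamma^\circ=1,\qquad \max_i|\gamma_i^\circ-\gamma_i'|\le4B|a-1| .$$

It follows that $I(\gamma^\circ)\le I(\gamma')+4Br_N|a-1|$, which is at most $4B$ times (13). The bound on $\max_i|\gamma_i^\circ-h(C_i)|$ follows from $|a-1|\le|L1|+\eta B$. □

## Proof of Theorem 3

Let $\pi_j\in[1/(2n),2/n]$ be the fraction of units in group $j$. Let $W_j$ take values in a set $E_j$, these sets being disjoint. Choose functions $u_j$ with values in $[0,1/4]$ that vanish outside $E_j$, and put $\bar u_j=Eu_j(W_j)$. For $\omega\in\{-1,1\}^n$ define

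$$\bar Q_\omega(a,x)=\tfrac12+a\sum_j\omega_ju_j(x).$$

Then $\psi^W=\frac12+\sum_j\pi_j\omega_ju_j(W_j)$. Except in the Hölder case, we take $W_j=j$, so that $\psi^W=\psi_0$.

**The classes.** For the unrestricted regression take $\bar u_j=1/4$.

For the convex class take $\bar u_j=j^{-1/\alpha}/4$. Let $\mathcal F$ consist of all functions $\frac12+aw(x)$ on $\{0,1\}\times\mathbb N$ with $|w(j)|\le j^{-1/\alpha}/4$ for every $j$. Covering each coordinate separately gives

$$\log\mathcal N(t,\mathcal F)\le\sum_{j\le t^{-\alpha}}\log(1+j^{-1/\alpha}/t)=O(t^{-\alpha}).$$

Moreover, $n^{-1}\sum_{j\le n}\bar u_j$ is of order $\rho_\alpha(n)$.

For the Hölder class, let the $E_j$ be $n$ congruent cubes partitioning $[0,1]^d$, and let $W_j$ be uniform on $E_j$. Then $H^*$ vanishes on $\{a=0\}$ and has density in $[1/2,2]$ on $\{a=1\}$. Let $u_j$ be a fixed smooth bump rescaled to $E_j$, with height a small multiple of $n^{-s/d}$. All $\bar Q_\omega$ then lie in the Hölder class, and $\bar u_j$ is of order $n^{-s/d}$.

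**Known treatment mechanism.** Let $g\equiv1/2$ and $W_j=j$, and give $\omega$ the uniform prior. Condition on the data and on the signs of the treated leaders. Then $\psi$ is a constant plus the symmetric variable

$$S=\sum_j\pi_j\bar u_j(1-A_j)\omega_j .$$

Hence $P(|T-\psi|\ge x)\ge\frac12P(|S|\ge x)$ for every estimator $T$ and every $x>0$.

The summands of $S$ are independent and symmetric, and $ES^4\le3(ES^2)^2$. The Paley–Zygmund inequality gives $P(S^2\ge ES^2/2)\ge1/12$. Finally, $ES^2\ge\sum_j\bar u_j^2/(8n^2)$. This proves the bounds $n^{-1/2}$ and $1/n$ stated for known $g$.

**A two-prior inequality.** Let $\tilde\psi$ be the projection of $\psi$ on a fixed interval of length $\ell$. Suppose that under two priors the means of $\tilde\psi$ differ by at least $b\ell$, while the marginal laws of the data are within $\zeta<b$ in total variation.

Let $\tilde T$ be the projection of an estimator $T$ on the same interval. Its two means differ by at most $\zeta\ell$. Hence $E|\tilde T-\tilde\psi|\ge(b-\zeta)\ell/2$ for some parameter value. Since $|\tilde T-\tilde\psi|\le\min\{\ell,|T-\psi|\}$, for that value

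$$P\{|T-\psi|\ge(b-\zeta)\ell/4\}\ge(b-\zeta)/4.\tag{14}$$

**Two indistinguishable priors.** Fix $\beta\in(0,1/4]$. Under both priors the signs are independent.

- Under $\Pi_0$, $P(\omega_j=1)=\frac12+\beta$ and $g\equiv\frac12$.
- Under $\Pi_1$, $P(\omega_j=1)=\frac12$ and $g=\frac12+\beta\omega_j$ on $E_j$.

Under either prior the groups are independent, $W_j$ is independent of $(A_j,\omega_j)$, and

$$P(A_j=0)=\tfrac12,\qquad P(A_j=1,\ \omega_j=\pm1)=\tfrac14\pm\tfrac\beta2 .$$

The outcomes depend on $\omega_j$ only through $A_j\omega_j$. The data therefore have the same marginal law $\bar P$ under both priors. The prior means of $\psi$ differ by $2\beta\sum_j\pi_j\bar u_j$.

**Convex and Hölder classes.** Take $\beta=1/4$ and the interval with endpoints $\frac12\pm\sum_j\pi_j\|u_j\|_\infty$, which always contains $\psi$. In both constructions $\|u_j\|_\infty\le C\bar u_j$. Thus (14) applies with $\zeta=0$, a constant $b>0$, and $\ell$ of order $n^{-1}\sum_j\bar u_j$. This gives the rates $\rho_\alpha(n)$ and $n^{-s/d}$.

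**General class.** Take

$$\bar u_j=u=\tfrac14N^{-1/(2+\alpha)},\qquad \beta=u\sqrt{N/n}\le\tfrac14,$$

and the interval $[\frac12,\frac12+2\beta u]$, of length $\ell=2\beta u$. Its endpoints are the two prior means of $\psi$. Under either prior the standard deviation of $\psi$ is at most $u\sqrt{2/n}$. This is $o(\ell)$, because $\beta\sqrt n=u\sqrt N\to\infty$. So the means of $\tilde\psi$ differ by $(1-o(1))\ell$.

The set of all $\bar Q_\omega$ may have too much entropy, so we thin it. For $k=0,1$, draw $m=\lceil100\exp(44Nu^2)\rceil$ parameter values independently from $\Pi_k$. Let $\hat\Pi_k$ be their empirical distribution and $\hat P_k$ the resulting marginal law of the data.

Two Bernoulli laws with means $\frac12\pm x$, $|x|\le\frac14$, have $\chi^2$-divergence at most $22x^2$. Under either prior, the two possible laws of group $j$ therefore satisfy, in either order,

$$1+\chi^2\le(1+22\beta^2)(1+22u^2)^{N\pi_j}.$$

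By convexity, the same bound holds for the divergence of either law from their mixture. Since $\bar P$ is the product of these mixtures, every law $P_\vartheta$ in the support of either prior satisfies

$$1+\chi^2(P_\vartheta\,\|\,\bar P)\le\exp\{22(n\beta^2+Nu^2)\}=\exp(44Nu^2).$$

The density of $\hat P_k$ with respect to $\bar P$ is an average of $m$ independent terms with mean one. Hence $E\chi^2(\hat P_k\,\|\,\bar P)\le1/100$, and the expected total variation distance from $\bar P$ is at most $1/20$. Also, the mean of $\tilde\psi$ under $\hat\Pi_k$ differs from its mean under $\Pi_k$ by at most $\ell/(2\sqrt m)\le\ell/20$ in expectation.

For some realization of the draws, (14) therefore holds for $\hat\Pi_0$ and $\hat\Pi_1$ with $b-\zeta\ge4/5-o(1)$. Since $\ell$ is a constant multiple of $\sqrt{N/n}\,N^{-2/(2+\alpha)}$, this is the required bound over the at most $2m$ regressions drawn.

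Finally, let $\mathcal F$ be the union of these finite sets over $N$, together with the constant $1/2$. Fix $t\in(0,1]$. The sets with $u\le t$ lie within $t$ of that constant. There are $O(t^{-2-\alpha})$ other sets. Each has at most $\exp(Ct^{-\alpha})$ elements, because $Nu^2=O(u^{-\alpha})$. Thus $\mathcal F$ is closed and $\nu(t)=O(t^{-\alpha})$. □

## Notation index

$K$, $n$: connectivity and effective number of summaries $N/K$. In Theorem 3, $n$ is the number of groups.

$H$, $H^*$, $H_W^*$: average law of the observed summaries, of the post-intervention summaries, and of the latter given $W$.

$h$, $h_N$, $\hat\gamma$: true density ratio, initial weights and balancing weights.

$\nu$, $\rho$, $J$: entropy of $\mathcal F$ and its two integrals.

$I(\gamma)$, $Lf$: worst-case imbalance of $\gamma$, and imbalance of $h$ at $f$.
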